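# Spectral Rounding in Polynomial Time, with a Better Expected-Error Bound than Exact K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering ends by rounding an eigenspace of a similarity matrix $W$ to a partition. Bach and Jordan introduced a cost $J(W,e)$ that compares this eigenspace with a target partition $e$. They showed that an exact solution of a weighted $K$-means problem is within distance $4\eta J(W,e)$ of $e$, where $\eta$ is the ratio of the largest to the smallest degree. We remove the need for an exact solution and lower the constant. For every fixed $\varepsilon>0$, a polynomial-time randomized algorithm has expected error at most $(3+\varepsilon)\eta J(W,e)$, for every target with the prescribed number of clusters. This number is part of the input, and no eigengap or balance is assumed. No deterministic rule has a constant below 4, whatever its running time. The proof combines a deterministic $(2+\varepsilon)$-approximation for minimizing $J$ with a reduction that turns an approximation ratio $\alpha$ into an expected-error constant arbitrarily close to $1+\alpha$.

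## 1 Introduction

A spectral clustering method embeds the data using a few eigenvectors of a similarity matrix and then rounds the embedding. Bach and Jordan [1] proposed to learn the similarity matrix by minimizing a cost $J(W,e)$, which measures how far the leading eigenspace is from a known partition $e$. Their Theorem 2 justifies this cost. If $e(W)$ is a global minimizer of $J(W,\cdot)$, then

$$d(e,e(W))\le 4\eta\,J(W,e),\tag{1}$$

where $d$ is a standard distance between partitions. Computing $e(W)$ means solving a weighted $K$-means problem exactly, so (1) does not by itself give a guarantee for an efficient algorithm.

One can substitute an $\alpha$-approximation for the exact solution. The triangle inequality then gives (1) with $(1+\sqrt\alpha)^2$ in place of 4. The best published ratio we know for general Euclidean $K$-means is $3+\ln2+\varepsilon$ [2], which leads to a constant of about 8.54. Other analyses bound the misclassified volume under an eigengap condition [3, 4]. Sinop [5] rounds subspaces in polynomial time without restricting the cluster sizes; his guarantee is in spectral norm and has a square-root loss.

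In this paper we obtain the constant $3+\varepsilon$ in polynomial time, in expectation. The algorithm deterministically builds a list of $O(\varepsilon^{-3})$ partitions and returns a uniformly random member. The random choice is needed, since no deterministic rule has a constant below 4. We also replace the largest degree in $\eta$ by the largest mean degree of a target cluster.

There are two ingredients. First, a spectral embedding has identity second-moment matrix, and its dimension equals the number of clusters. For such data, we show that a determinantal point process rounds the $K$-means linear program with essentially a factor 2 loss. Second, running an approximate $K$-means algorithm on a sequence of adaptively moved subspaces improves $(1+\sqrt\alpha)^2$ to nearly $1+\alpha$. Both are needed for our bound: with the ratio of [2], the second ingredient alone would give about 4.69.

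Section 2 sets up the problem and states the main theorem. Section 3 gives the approximation algorithm for $J$. Section 4 gives the reduction, completes the proof, and presents lower bounds.

## 2 Spectral rounding and clustering error

Let $W$ be a symmetric $P\times P$ matrix with nonnegative entries and positive row sums $d_1,\dots,d_P$. Let $D=\operatorname{diag}(d_p)$ and $\eta=\max_p d_p/\min_p d_p$. Fix $2\le R\le P$. Unless stated otherwise, a *partition* divides $\{1,\dots,P\}$ into exactly $R$ nonempty clusters. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

Running times count operations on real numbers. Symmetric eigendecomposition is treated as a polynomial-time primitive, and we do not analyze round-off.

### 2.1 Partitions as projections

Let $\mathcal P$ be the set of orthogonal projections of rank $R$ on $\mathbb R^P$. For $Y,Z\in\mathcal P$, put

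$$\delta(Y,Z)=\tfrac12\|Y-Z\|^2=R-\langle Y,Z\rangle .$$

Write $v(A)=\sum_{p\in A}d_p$. To a partition $e$ we associate the projections

$$\Pi_e=\sum_{A\in e}\frac{D^{1/2}1_A1_A^\top D^{1/2}}{v(A)},\qquad \bar\Pi_e=\sum_{A\in e}\frac{1_A1_A^\top}{|A|}.$$

Let $Q\in\mathcal P$ project onto the span of $R$ leading eigenvectors of $D^{-1/2}WD^{-1/2}$, with any fixed choice in case of ties. The cost and the distance of [1] are

$$J(W,e)=\delta(Q,\Pi_e),\qquad d(e,f)=\delta(\bar\Pi_e,\bar\Pi_f).$$

If $p$ lies in $A\in e$ and in $C\in f$, then row $p$ of $\Pi_e-\Pi_f$ has squared norm $d_p\,v(A\triangle C)/(v(A)v(C))$. Summing over rows gives

$$\|\Pi_e-\Pi_f\|^2=\sum_{A\in e}\sum_{C\in f}\frac{v(A\cap C)}{v(A)}\cdot\frac{v(A\triangle C)}{v(C)}.\tag{2}$$

The next proposition is a small refinement of the comparison that produces $\eta$ in (1). Define

$$\eta_e=\frac{\max_{A\in e}v(A)/|A|}{\min_p d_p}\le\eta .$$

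**Proposition 1** *For all partitions $e$ and $f$, we have $d(e,f)\le\eta_e\,\delta(\Pi_e,\Pi_f)$.*

**Proof** Let $y$ range over the vectors that are constant on the clusters of $f$. Then

$$d(e,f)=\sum_{A\in e}\frac{\min_y\|1_A-y\|^2}{|A|},\qquad \delta(\Pi_e,\Pi_f)=\sum_{A\in e}\frac{\min_y\|D^{1/2}(1_A-y)\|^2}{v(A)}.$$

Compare the sums term by term, using $\|D^{1/2}w\|^2\ge(\min_p d_p)\|w\|^2$. ∎

### 2.2 An error bound in polynomial time

Our main result is the following.

**Theorem 1** *Let $0<\varepsilon\le1$. Given $W$ and $R$, a deterministic algorithm computes $T=O(\varepsilon^{-3})$ partitions $f_1,\dots,f_T$ in time $P^{O(\varepsilon^{-3})}(1+\log\eta)$ such that, for every partition $e$ with $R$ clusters,*

$$\frac1T\sum_{t=1}^T d(e,f_t)\le(3+\varepsilon)\,\eta_e\,J(W,e).$$

*In particular, a uniformly random member $f$ of the list satisfies $\mathbb E\,d(e,f)\le(3+\varepsilon)\eta J(W,e)$ for every fixed such $e$.*

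The exponent of the running time does not depend on $R$. The proof is completed in Section 4.1.

## 3 Approximate minimization of the cost function

In this section $Y$ is an arbitrary element of $\mathcal P$, because Section 4 needs subspaces other than the eigenspace of $W$. Write $Y=UU^\top$, where $U$ has orthonormal columns and rows $u_p^\top$, and put $x_p=u_p/\sqrt{d_p}\in\mathbb R^R$. Then

$$\sum_p d_p\,x_px_p^\top=I_R .\tag{3}$$

For a nonempty set $A$, let $\mu_A$ be the weighted mean of its points, and let $\kappa(A)=\sum_{p\in A}d_p\|x_p-\mu_A\|^2$. For a partition $f$ with any number of clusters,

$$K(f):=\sum_{A\in f}\kappa(A)=R-\sum_{A\in f}v(A)\|\mu_A\|^2=R-\langle Y,\Pi_f\rangle .\tag{4}$$

With $R$ clusters this equals $\delta(Y,\Pi_f)$, which is Theorem 1 of [1]. Let $e^*$ minimize $K$ among partitions with $R$ clusters, and put $K^*=K(e^*)$.

The *distortion* of a set of centers is $\sum_p d_p\min_c\|x_p-c\|^2$. From at most $R$ centers we obtain a partition whose cost is at most their distortion: assign each point to a nearest center, then split clusters until there are $R$. Splitting cannot increase (4).

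**Theorem 2** *Let $0<\varepsilon\le1$. Given positive weights $d_p$ and $Y\in\mathcal P$, a deterministic algorithm finds a partition $f$ with $K(f)\le(2+\varepsilon)K^*$ in time $P^{O(\varepsilon^{-3})}(1+\log\eta)$.*

Throughout the section, $j=\lceil12/\varepsilon\rceil$ and $\tau=1/j$.

### 3.1 Linear relaxation

We discretize the centers by the sampling argument of Inaba, Katoh and Imai [6]. The *candidates* $c_1,\dots,c_N$, with $N=P^j$, are the averages of all $j$-tuples of the points $x_p$. Draw $j$ points independently from a set $A$, with probabilities $d_p/v(A)$. Their average $c$ satisfies $v(A)\,\mathbb E\|c-\mu_A\|^2=\tau\kappa(A)$. Hence some candidate $c(A)$ satisfies

$$\sum_{p\in A}d_p\|x_p-c(A)\|^2\le(1+\tau)\kappa(A).\tag{5}$$

Define the gain of candidate $i$ at point $p$, relative to a center at the origin, by

$$\phi_{pi}=\max\{0,\ \|x_p\|^2-\|x_p-c_i\|^2\}.$$

Let $b_i=c_i/\|c_i\|$, or any unit vector if $c_i=0$. Since $2\langle x,c_i\rangle-\|c_i\|^2=\langle x,b_i\rangle^2-(\langle x,b_i\rangle-\|c_i\|)^2$, we have

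$$\phi_{pi}\le\langle x_p,b_i\rangle^2.\tag{6}$$

We use the usual facility location relaxation, written in terms of gains:

$$L=\max\ \sum_{p,i}d_p\,z_{pi}\,\phi_{pi}\quad\text{subject to}\quad 0\le z_{pi}\le y_i,\quad\sum_i z_{pi}\le1,\quad\sum_i y_i=R .$$

The constraint matrix has entries $0,\pm1$, so this program can be solved in time polynomial in $N$ [7]. Opening $c(A)$ for each $A\in e^*$, with multiplicity, and assigning the points of $A$ to it is feasible. By (3) and (5),

$$L\ge R-(1+\tau)K^*.\tag{7}$$

### 3.2 Determinantal rounding

We recall a standard fact [8]. For every orthogonal projection $H$ on $\mathbb R^N$ there is a random set $S\subseteq\{1,\dots,N\}$, of size $\operatorname{rank}H$, such that $\Pr[F\subseteq S]=\det H_F$ for every $F$. Here $H_F$ is the principal submatrix indexed by $F$. For disjoint sets $F$ and $O$, inclusion–exclusion gives

$$\Pr[F\subseteq S,\ O\cap S=\emptyset]=(-1)^{|O|}\det\big(H-\operatorname{diag}(1_O)\big)_{F\cup O}.\tag{8}$$

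The next proposition is a special case of the monotonicity of these processes in the subspace [8]. We include its short proof.

**Proposition 2** *If $h$ is a unit vector in the range of $H$ and $\phi_1,\dots,\phi_N\ge0$, then $\mathbb E\max_{i\in S}\phi_i\ge\sum_i h_i^2\phi_i$.*

**Proof** For nonempty $O$, the eigenvalues of $H_O$ lie in $[0,1]$, and $H_O\succeq h_Oh_O^\top$. Therefore

$$\Pr[O\cap S=\emptyset]=\det(I-H_O)\le1-\lambda_{\max}(H_O)\le1-\sum_{i\in O}h_i^2 .$$

Take $O=\{i:\phi_i>s\}$ and integrate over $s\ge0$. ∎

We apply this to a single random set, with a different vector $h$ for each data point. Identity (3) then controls the sum of the normalizing factors.

**Proposition 3** *A partition $f_0$ with $K(f_0)\le2(1+\tau)K^*+1$ can be found deterministically in time $P^{O(j)}$.*

**Proof** Let $(y,z)$ be an optimal solution of the linear program. Let $B$ be the $N\times R$ matrix with rows $\sqrt{y_i}\,b_i^\top$, and let $H$ project onto its column space. The associated random set satisfies $1\le|S|\le R$.

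Put $L_p=\sum_i z_{pi}\phi_{pi}$. If $Bx_p\ne0$, apply Proposition 2 with $h=Bx_p/\|Bx_p\|$:

$$\mathbb E\max_{i\in S}\phi_{pi}\ \ge\ \frac{\sum_i y_i\langle x_p,b_i\rangle^2\phi_{pi}}{\|Bx_p\|^2}\ \ge\ \frac{\sum_i z_{pi}\phi_{pi}^2}{\|Bx_p\|^2}\ \ge\ \frac{L_p^2}{\|Bx_p\|^2}\ \ge\ 2L_p-\|Bx_p\|^2 .$$

The second inequality uses (6) and $z_{pi}\le y_i$. The third is Cauchy–Schwarz with $\sum_i z_{pi}\le1$. If $Bx_p=0$, then $L_p=0$ by (6), so the final lower bound still holds.

By (3), $\sum_p d_p\|Bx_p\|^2=\operatorname{tr}B^\top B=\sum_i y_i=R$. Thus

$$\mathbb E\sum_p d_p\max_{i\in S}\phi_{pi}\ge2L-R.\tag{9}$$

We find a set attaining this bound by conditional expectations. Decide the membership of $1,\dots,N$ in turn, each time taking a branch of positive probability that does not lower the conditional expectation of the sum in (9). This expectation is a linear combination of at most $PN$ conditional probabilities that $S$ meets a set $\{i:\phi_{pi}>s\}$. Each of these is computed from (8).

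For the resulting $S$, the centers $\{c_i:i\in S\}\cup\{0\}$ have distortion

$$R-\sum_p d_p\max_{i\in S}\phi_{pi}\le2(R-L)\le2(1+\tau)K^*,$$

by (7). Assigning each point to a nearest center gives at most $R+1$ clusters. If there are fewer than $R$, split some. If there are $R+1$, merge any two. Merging subtracts a rank-one projection $ww^\top$ from the projection of the partition, so by (4) it raises the cost by $w^\top Yw\le1$. ∎

### 3.3 Removing the additive term

The additive 1 matters only when the cost is bounded. In that case we can correct the partition by exchanging a bounded number of centers. Enumerating the few expensive clusters is an idea from the study of stable $K$-means instances [9], and the centroid estimate below is of the kind used in [10].

**Proposition 4** *Let $f$ be any partition. One can replace at most $8K(f)/\tau$ of its centroids by candidates so that the resulting centers have distortion at most $(1+2\tau)K^*+2\tau K(f)$.*

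**Proof** Call $A\in e^*$ *matched* if some $C\in f$ satisfies $v(A\triangle C)\le\tau v(C)$, and choose one such $C$ as its partner. Then $v(A\cap C)\ge(1-\tau)v(C)>v(C)/2$, so distinct clusters have distinct partners.

Each unmatched $A$ contributes more than $\tau$ to the sum (2) for $e^*$ and $f$. By the triangle inequality,

$$\|\Pi_{e^*}-\Pi_f\|^2\le\big(\sqrt{2K^*}+\sqrt{2K(f)}\big)^2\le8K(f).$$

So at most $8K(f)/\tau$ clusters are unmatched.

Let $A$ have partner $C$, and put $M=A\cap C$. Apply Cauchy–Schwarz to

$$\mu_M-\mu_A=\sum_{p\in A}d_p\Big(\frac{1_M(p)}{v(M)}-\frac1{v(A)}\Big)(x_p-\mu_A).$$

This gives $\|\mu_M-\mu_A\|^2\le\big(1/v(M)-1/v(A)\big)\kappa(A)$, and the same holds with $C$ in place of $A$. The triangle inequality and Cauchy–Schwarz now give

$$v(A)\|\mu_A-\mu_C\|^2\le\big(\kappa(A)+\kappa(C)\big)\Big(\frac{v(A\setminus C)}{v(M)}+\frac{v(A)}{v(C)}\cdot\frac{v(C\setminus A)}{v(M)}\Big).$$

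Since $v(A)\le(1+\tau)v(C)$, the last factor is at most $\tau(1+\tau)/(1-\tau)\le2\tau$. Serving $A$ from $\mu_C$ therefore costs at most $(1+2\tau)\kappa(A)+2\tau\kappa(C)$.

Keep the centroids of all partners. The remaining centroids are as many as the unmatched clusters $A$; replace them by the candidates $c(A)$. Summing the bound above over matched clusters, and (5) over unmatched ones, proves the claim. ∎

**Proof of Theorem 2** Compute $f_0$ from Proposition 3. If $K(f_0)\ge1/\tau$, then $1\le\tau K(f_0)$, so

$$K(f_0)\le\frac{2(1+\tau)}{1-\tau}K^*\le(2+\varepsilon)K^*,$$

and we return $f_0$.

Otherwise start from $f=f_0$. Try all replacements allowed by Proposition 4, and let $f^+$ be the best partition obtained. If $K(f^+)<K(f)/2$, repeat from $f^+$. If not, return $f^+$. At that point $K(f)\le2K(f^+)$, and Proposition 4 gives

$$K(f^+)\le\frac{1+2\tau}{1-4\tau}K^*\le2K^* .$$

Since $K(f)<1/\tau$ throughout, a round examines at most $(RN+1)^{8/\tau^2}=P^{O(\varepsilon^{-3})}$ sets of centers. Whenever the loop repeats, $f^+\ne f$. Some term of (2) is then at least $(\eta P)^{-2}$, so

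$$8K(f)\ge\|\Pi_f-\Pi_{f^+}\|^2\ge(\eta P)^{-2}.$$

The cost starts at most $R$ and halves at each repetition, so there are $O(\log(\eta P))$ rounds. ∎

Taking $Y=Q$ and using the triangle inequality and Proposition 1, we already get a deterministic polynomial-time version of (1) with constant arbitrarily close to $(1+\sqrt2)^2\approx5.83$. The next section goes below 4.

## 4 From distortion to clustering error

For $\alpha\ge1$, an *$\alpha$-rounding* is a procedure that maps each $Y\in\mathcal P$ to a partition $f$ with $\delta(Y,\Pi_f)\le\alpha\min_e\delta(Y,\Pi_e)$. Exact weighted $K$-means is a 1-rounding, and Theorem 2 provides a $(2+\varepsilon)$-rounding.

### 4.1 Rounding algorithm

The bound $(1+\sqrt\alpha)^2=1+\alpha+2\sqrt\alpha$ allows the output and the target to lie on opposite sides of $Q$. We remove the cross term on average by moving the subspace away from earlier outputs. The procedure is shown in Figure 1.

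The update is projected online gradient ascent, and we use Zinkevich's potential argument [11]. Building distributions over discrete solutions from an approximation algorithm goes back to [12, 13]. The step specific to our problem is the choice of $G_t$, together with inequality (10).

> **Input:** $Q\in\mathcal P$, an $\alpha$-rounding, and $\varepsilon$ with $1/\varepsilon$ a positive integer.
>
> **Algorithm:**
> 1. Set $a=1+\alpha$, $\theta=\varepsilon^2/128$, $T=256/\varepsilon^3$ and $X_1=Q$.
> 2. For $t=1,\dots,T$:
>    - Let $Q_t\in\mathcal P$ project onto $R$ leading eigenvectors of $X_t$.
>    - Let $f_t$ be the result of the $\alpha$-rounding on $Q_t$.
>    - Set $G_t=a(Q-Q_t)+(Q_t-\Pi_{f_t})$.
>    - Obtain $X_{t+1}$ from $X_t+(\theta/a)G_t$ by clipping its eigenvalues to $[0,1]$.
>
> **Output:** the partitions $f_1,\dots,f_T$.

Figure 1: Rounding along a sequence of subspaces.

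**Theorem 3** *For every $Q\in\mathcal P$, every $\alpha$-rounding and every partition $e$ with $R$ clusters, the output of Figure 1 satisfies*

$$\frac1T\sum_{t=1}^T\delta(\Pi_e,\Pi_{f_t})\le(1+\varepsilon)(1+\alpha)\,\delta(Q,\Pi_e).$$

**Proof** Write $\Pi=\Pi_e$, $\Pi_t=\Pi_{f_t}$, $J=\delta(Q,\Pi)$, $\delta_t=\delta(\Pi_t,\Pi)$ and $r_t=\|X_t-\Pi\|$. Note that $r_1^2=2J$ and $0\preceq X_t\preceq I$.

The projection $Q_t$ has two extremal properties in $\mathcal P$. By Ky Fan's principle it maximizes $\langle\cdot,X_t\rangle$, so it is a point of $\mathcal P$ nearest to $X_t$. It also maximizes $\langle\cdot,Q_t-X_t\rangle$, because $Q_t-X_t$ commutes with $Q_t$, is positive semidefinite on its range, and is negative semidefinite on its kernel. Using these properties in turn,

$$\langle G_t,X_t\rangle\le\langle Q_t-\Pi_t,X_t\rangle\le\langle Q_t-\Pi_t,Q_t\rangle=\delta(Q_t,\Pi_t)\le\alpha\,\delta(Q_t,\Pi).$$

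Since $G_t=aQ-\alpha Q_t-\Pi_t$, we also have

$$\langle G_t,\Pi\rangle=\delta_t+\alpha\,\delta(Q_t,\Pi)-aJ .$$

Subtracting gives

$$\langle G_t,\Pi-X_t\rangle\ge\delta_t-aJ.\tag{10}$$

Next we bound $\|G_t\|$. The nearest-point property gives $\|Q_t-\Pi\|\le2r_t$. Hence $\|Q-Q_t\|\le r_1+2r_t$ and $\|Q_t-\Pi_t\|\le2\sqrt\alpha\,r_t\le a\,r_t$, so that

$$\|G_t\|\le a(r_1+3r_t).$$

Clipping is the Euclidean projection onto the convex set $\{X:0\preceq X\preceq I\}$, which contains $\Pi$. It therefore does not increase the distance to $\Pi$. With (10), this gives

$$r_{t+1}^2\le r_t^2+2\theta J-\frac{2\theta}{a}\delta_t+\theta^2(r_1+3r_t)^2 .$$

We claim that $r_t^2\le8J/\varepsilon$ for all $t\le T+1$. This holds for $t=1$. If it holds up to $t\le T$, then $\theta^2(r_1+3r_s)^2\le128\,\theta^2J/\varepsilon=\varepsilon\theta J$ for every $s\le t$. Hence

$$r_{s+1}^2\le r_s^2+(2+\varepsilon)\theta J-\frac{2\theta}{a}\delta_s\qquad(s\le t).\tag{11}$$

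As $\theta T=2/\varepsilon$ and $\delta_s\ge0$, summing gives $r_{t+1}^2\le2J+6J/\varepsilon\le8J/\varepsilon$. This proves the claim.

Finally, sum (11) over $s\le T$ and drop $r_{T+1}^2\ge0$:

$$\frac1T\sum_t\delta_t\le aJ\Big(\frac1{\theta T}+1+\frac\varepsilon2\Big)=(1+\varepsilon)\,aJ .\qquad∎$$

**Proof of Theorem 1** Let $\varepsilon'=1/\lceil5/\varepsilon\rceil$. Run Figure 1 with parameter $\varepsilon'$, using the $(2+\varepsilon')$-rounding of Theorem 2. We have $(1+\varepsilon')(3+\varepsilon')\le3+5\varepsilon'\le3+\varepsilon$, so Theorem 3 and Proposition 1 give the bound. The algorithm performs $O(\varepsilon^{-3})$ roundings and eigendecompositions, which gives the running time. ∎

### 4.2 Lower bounds

If exact weighted $K$-means is available, as is assumed in (1), then Theorem 3 gives a constant arbitrarily close to 2. The following example shows that the reduction is optimal in that case, and that the random choice in Theorem 1 is necessary.

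**Proposition 5** *Fix $R\ge2$ and $\eta\ge1$. Suppose that a rule maps each $W$ of degree ratio $\eta$ to a random partition $f$, and that $\mathbb E\,d(e,f)\le c\,\eta J(W,e)$ for all such $W$ and all partitions $e$. Then $c\ge2$. If the rule is deterministic, then $c\ge4$.*

**Proof** Take groups $V_1,\dots,V_R$, each with $n$ points of degree $\eta$, and one more point $o$ of degree 1. Let $s_r=1_{V_r}+\frac12 1_{\{o\}}$ for $r=1,2$, and $s_r=1_{V_r}$ otherwise. Define

$$W=\sum_r\frac{Ds_rs_r^\top D}{s_r^\top D\mathbf 1}.$$

Since $\sum_r s_r=\mathbf 1$, this matrix has the prescribed degrees. The matrix $D^{-1/2}WD^{-1/2}$ is positive semidefinite of rank $R$, so $Q$ projects onto the span of the vectors $D^{1/2}s_r$.

Let $e$ and $e'$ be the partitions obtained by adding $o$ to $V_1$ and to $V_2$ respectively. Put $m=n\eta$. The ranges of $Q$ and $\Pi_e$ share the $R-1$ directions $D^{1/2}(s_1+s_2)$ and $D^{1/2}s_r$, $r\ge3$. Their remaining orthogonal directions are

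$$D^{1/2}(s_1-s_2)\qquad\text{and}\qquad D^{1/2}\Big(1_{V_2}-\frac{m}{2m+1}(s_1+s_2)\Big).$$

These have squared norms $2m$ and $m(m+1)/(2m+1)$, and inner product $-m$. Hence $J(W,e)=1/(2m+2)$, and so $\eta J(W,e)\le1/(2n)$. The same holds for $e'$.

We claim that every partition $f\ne e$ has $d(e,f)\ge(2-o(1))/n$ as $n\to\infty$, uniformly in $f$. We may assume $d(e,f)\le2/n$. By (2) with unit weights, each $A\in e$ then has a cluster $C_A\in f$ with $|A\triangle C_A|\le(4/n)|C_A|$. Thus $|A\triangle C_A|=O(1)$, and $A\mapsto C_A$ is a bijection for large $n$.

Since $f\ne e$, some point lies in $A\cap C_{A'}$ with $A'\ne A$. In (2), the pair $(A,C_{A'})$ contributes at least $(2-o(1))/n$. The pairs $(A,C_A)$ and $(A',C_{A'})$ each contribute at least $(1-o(1))/n$. The whole sum is $2d(e,f)$, which proves the claim. It also holds for $e'$, by symmetry.

A deterministic output differs from one of $e,e'$, which gives $c\ge4$. A random output differs from one of them with probability at least $1/2$, which gives $c\ge2$. ∎

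## 5 Conclusion

We have shown that the cost function of Bach and Jordan bounds the expected clustering error of a polynomial-time algorithm, with constant $3+\varepsilon$ for every fixed $\varepsilon>0$. This is smaller than the constant attainable by exact weighted $K$-means or by any other deterministic rule. The proof also gives a $(2+\varepsilon)$-approximation for the $K$-means step of spectral clustering, for any number of clusters.

Two questions remain. The best polynomial-time constant lies between 2 and 3, and we have not determined it. Also, the exponent in Theorem 2 is large, so that algorithm is mainly of theoretical interest. Since Theorem 3 accepts any approximate weighted $K$-means routine, a better ratio or a faster method would carry over directly.

## References

[1] F. R. Bach and M. I. Jordan. Learning spectral clustering. In *NIPS 16*, 2003. Extended version in *JMLR*, 7:1963–2001, 2006.

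[2] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for $k$-means. arXiv:2607.14654, 2026.

[3] R. Peng, H. Sun, and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! *SIAM J. Comput.*, 46(2), 2017.

[4] P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. In *ICML*, 2022.

[5] A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. In *SODA*, 2016.

[6] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In *SoCG*, 1994.

[7] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2), 1986.

[8] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS*, 98, 2003.

[9] P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. In *FOCS*, 2010.

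[10] R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. In *FOCS*, 2006.

[11] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[12] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 20(3), 2002.

[13] S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 39(3), 2009.
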